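\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal estimation of delay and tardiness sensitivity from queue length observations: beyond the square-root rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The customers of a queue that opens daily choose when to arrive, weighing a waiting cost $\alpha$ against a tardiness cost $\beta$. Ravner and Wang estimated $\theta=\beta/(\alpha+\beta)$ from the queue lengths at $m$ instants on each of $n$ days, and proved asymptotic normality at rate $\sqrt n$. This work determines the best attainable accuracy. On a fixed grid we give an efficient estimator, whose asymptotic variance is strictly smaller than theirs. As soon as $m\to\infty$, however slowly, the rate itself can be improved. We construct an asymptotically normal estimator with rate $\sqrt{nL_n}$, where $L_n=\log\min\{m,\sqrt n\}$ for equidistant instants and $L_n=2m\tanh(\log n/(4m))$ for adaptively chosen ones. Outside one exceptional curve of parameters, where the error is smaller still, these rates and the limiting variance are optimal in the local minimax sense. The adaptive bound holds against all sequential inspection schemes. The results rest on a new property of the equilibrium: the two end points of its arrival interval determine $\theta$ smoothly.
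\end{abstract}

\section{Introduction}

People line up at a bakery or a ticket office around opening time because being served early matters to them. Others come later because they dislike standing in line. A manager who wishes to know how these motives compare can rarely ask, but she can count the people in the queue. She then needs to know how much the counts can reveal, and when they should be taken.

We study this question in the model of \citet{RW21}. An exponential server with known rate $\mu$ opens at time zero and works in order of arrival. The daily number of customers is Poisson with unknown mean $\lambda$. A customer pays $\alpha$ per unit of waiting time, and $\beta$ per unit of time between the opening and the start of her service. Those present at the opening are ordered at random, and there is no closing time. On each of $n$ independent days the customers follow the symmetric Nash equilibrium. The manager inspects the queue $m$ times a day and wants to estimate $\theta=\beta/(\alpha+\beta)$.

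\subsection{Literature review}

Arrival time games for queues originate with \citet{GH83} and are surveyed by \citet{HR21}. The equilibrium with tardiness costs is due to \citet{H13} and \citet{JS13}. \citet{RW21} observed that the equilibrium mean queue length decreases with slope $\theta\mu$ on the arrival interval, and averaged empirical slopes. Their Theorems 1 and 2 give strong consistency and a central limit theorem at rate $\sqrt n$ for a fixed grid. Their simulations show almost no gain from refining the grid. We know of no later improvement, and of no lower bound, for this problem. Likelihood methods for strategic customers have been developed for the different decision of whether to join, by \citet{IRM23}, \citet{BMR23} and \citet{PR24}.

The statistical mechanism that we use is classical. \citet{W72} showed that the location of a density that vanishes linearly at an end point can be estimated at rate $\sqrt{n\log n}$, and \citet{WW73} proved efficiency. See \citet{IK81} for the general theory, and \citet{D06} for Poisson intensities with zeros of order less than one. \citet{HP03} treat economic models in which the support depends on the parameter. Concentrating later observations around a preliminary estimate is also a known device, for instance in \citet{LBM09}. These results do not cover our setting, in which the arrival times are unobserved and the intensity is defined implicitly by a game.

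\subsection{Outline of the methods and contribution}

In equilibrium a batch of customers arrives at time zero, and the others arrive during an interval $[t_a,t_b]$. Their arrival rate jumps at $t_a$ and falls linearly to zero at $t_b$. Both end points can therefore be located unusually well. We prove that $(t_a,t_b)$ is a smooth system of coordinates for the whole model, so that this precision passes to $\theta$.

The table summarizes the results. The constants $V$ and $\sigma^2$ are defined in Theorem~\ref{thm:fixed} and in \eqref{eq:sigma}. Each entry is attained by an asymptotically normal estimator and is matched by a local minimax lower bound. In the second and third rows $m\to\infty$ at an arbitrary speed.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Daily observations & Optimal asymptotic variance\\ \hline
fixed grid & $V/n$\\
$m$ equidistant instants & $\sigma^2/\big(n\log\min\{m,\sqrt n\}\big)$\\
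$m$ sequentially chosen instants & $\sigma^2/\big(2nm\tanh\frac{\log n}{4m}\big)$\\
continuous observation & $2\sigma^2/(n\log n)$\\ \hline
\end{tabular}
\end{center}
The constant $V$ is strictly smaller than the variance in Theorem 2 of \citet{RW21}. We also show that their variance stays above a positive constant that does not depend on the grid. The plateau in their simulations is thus a property of their estimator, and its efficiency tends to zero as the grid is refined. Still, few inspections are needed if they are well placed. Since $4\tanh(1/4)>0.97$, about $\log n$ of them per day give over $97\%$ of the asymptotic efficiency of continuous observation.

The gain has a price. Unlike the estimator of Ravner and Wang, ours require the equilibrium equations to be solved. Also, $\sigma^2$ vanishes on one curve in the parameter space. There our error is of smaller order than the table's rate, and we do not determine the optimal rate.

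Section~\ref{sec:pre} describes the equilibrium and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:asy} states and proves the main theorems. Section~\ref{sec:ext} considers variants of the model. The appendices prove the two structural results of Section~\ref{sec:pre}.

\section{Preliminaries}\label{sec:pre}

We measure time in mean service times, so $\mu=1$, and abbreviate $a=t_a$, $b=t_b$. Let $Q(t)$ be the number of customers in the system, and put
\[
P_k(t)=\PP(Q(t)=k),\qquad G_k(t)=\PP(Q(t)\ge k),\qquad q(t)=\E Q(t).
\]
The process $Q$ is built from three independent ingredients. The initial batch $Q(0)$ is Poisson with mean $x$. Later arrivals form a Poisson process with intensity $\nu(t)$. A unit-rate Poisson \emph{service clock} removes one customer, if there is one, at each of its ticks. Hence
\begin{equation}\label{eq:forward}
G_k'=\nu P_{k-1}-P_k,\qquad k\ge1 .
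\end{equation}

We use the following facts from \citet{H13} and \citet{JS13}, collected in \citet[Section 2]{RW21}. The symmetric equilibrium is unique. Like Ravner and Wang, we assume that not all customers arrive at time zero. Then there are $0<a<b<\infty$ such that $\nu$ vanishes outside $[a,b]$, is positive on $[a,b)$, and
\begin{align}
&\nu(t)=G_1(t)-\theta\quad(a\le t\le b),\qquad \nu(b)=0,\label{eq:nu}\\
&q(0)=x,\qquad q(t)=x/2-\theta t\quad(a\le t\le b).\label{eq:line}
\end{align}
By \eqref{eq:forward} and \eqref{eq:nu}, $\nu'(b-)=-\kappa$, where $\kappa\equiv P_1(b)>0$.

The next proposition is the structural result on which the faster rates depend. It is proved in Appendix~\ref{app:coord}.

\begin{proposition}\label{prop:coord}
The map from $(\theta,\lambda)$ to $\xi=(a,b)$ is one-to-one, and its range $\Omega$ is open. The quantities $x$, $\theta$ and $\lambda$ are smooth functions of $\xi$, and $(x,\theta)$ is also a smooth system of coordinates on $\Omega$. Moreover, $\partial_b\theta=0$ if and only if $G_2(a)=\theta$, and for each $a$ this happens for at most one $b$.
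\end{proposition}

From now on $\xi$ is the parameter, and $\nabla=(\partial_a,\partial_b)^\top$. Define
\begin{equation}\label{eq:sigma}
\sigma^2(\xi)=(\partial_b\theta)^2/\kappa .
\end{equation}
For a \emph{cell} $C=(s,t]$ write
\[
|C|=t-s,\quad u(C)=b-\frac{s+t}2,\quad \Lambda_\xi(C)=\int_C\nu,\quad p_\xi(C)=\PP_\xi(Q(t)>Q(s)).
\]
Cells are held fixed when we differentiate in $\xi$. The following expansions are proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
The following hold locally uniformly in $\xi\in\Omega$, and uniformly in $C$.
\begin{enumerate}
\item[(i)] On $[a,b]$ we have $\nu_\xi(t)=(b-t)r_\xi(t)$, where $r$ is positive and smooth in $(\xi,t)$, and $r_\xi(b)=\kappa$.
\item[(ii)] Let $C\subset(a,b)$ and $u=u(C)$. Then $\Lambda_\xi(C)\asymp|C|u$, and both $\Lambda_\xi(C)$ and $p_\xi(C)$ equal $\kappa|C|u(1+O(u))$. Both have gradient $|C|\big((0,\kappa)^\top+O(u)\big)$ and second derivatives $O(|C|)$.
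\item[(iii)] Let $0\le s<a<t<b$. Then $p_\xi(C)=O(|C|)$, $\nabla p_\xi(C)=(-\nu(a),0)^\top+O(|C|)$, and the second derivatives of $p_\xi(C)$ are $O(1)$.
\end{enumerate}
\end{lemma}

\section{Estimation of $\theta$}\label{sec:est}

Whenever a construction below is undefined, the estimator is given an arbitrary constant value.

\subsection{Linear estimators}

Fix instants $0\le t_1<\dots<t_m$. Let $\Xi^{(l)}$ be the vector of queue lengths observed on day $l$, and let $\hat q_n(t_i)$ be the sample means. Call weights $g_1,\dots,g_m$ \emph{admissible} if they vanish for $t_i\notin\{0\}\cup[a,b]$, and if substituting \eqref{eq:line} makes $\sum_ig_iq(t_i)=\theta$ an identity in $(x,\theta)$. Then $\sum_ig_it_i=-1$, and at least two weights are non-zero. The estimator $\sum_ig_i\hat q_n(t_i)$ has variance $V(g)/n$, where
\[
V(g)=\Var\Big(\sum_ig_iQ(t_i)\Big).
\]
The variance in Theorem 2 of \citet{RW21} is $V(g)$ for a particular admissible $g$.

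\subsection{The estimator for a fixed grid}

Let $\mathcal S$ consist of the $t_i\in(a,b)$ with $1<i<m$, together with $0$ if $t_1=0$. We assume that
\begin{equation}\label{eq:grid}
|\mathcal S|\ge2,\qquad a,b\notin\{t_1,\dots,t_m\}.
\end{equation}
The first condition is also needed to define the estimator of Ravner and Wang. The second excludes a null set of parameters.

Following them, retain the instants that lie between the first and the last cell $(t_i,t_{i+1}]$ over which the queue has been seen to grow. Retain also $0$ if it is sampled. Growth has positive probability exactly on the cells that meet $(a,b)$, so almost surely the retained set eventually equals $\mathcal S$. Solve \eqref{eq:line} for $(x,\theta)$ at the first and last retained instants, with $\hat q_n$ in place of $q$. By Proposition~\ref{prop:coord} this gives an estimate $\tilde\xi$ that is strongly consistent and has error $O_P(n^{-1/2})$.

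Let $\ell_\xi(y)=\log\PP_\xi(\Xi^{(1)}=y)$, and let $I(\xi)$ be the Fisher information of one day. We use Le Cam's one-step correction:
\[
\hat\theta_n^F=\theta(\tilde\xi)+\nabla\theta(\tilde\xi)^\top I(\tilde\xi)^{-1}\,\frac1n\sum_{l=1}^n\nabla\ell_{\tilde\xi}(\Xi^{(l)}).
\]

\subsection{The end point estimator}

Now let $m=m_n\to\infty$, and let the inspections take place in a window $[0,T_s]$ with $T_s>b$. The equidistant grid has $t_i=(i-1)\Delta$, with $\Delta=T_s/(m-1)$. Put
\[
k_n=\lceil n/\log n\rceil,\qquad \varepsilon_n=n^{-1/2}\log n .
\]

\emph{First stage.} Use the equidistant grid for $2k_n$ days. Let $\tau$ be the largest $t_i$ such that the queue grew over $(t_i,t_{i+1}]$ on one of the first $k_n$ days. Compute sample means $\hat q$ from the next $k_n$ days, and set
\[
\tilde x=\hat q(0),\qquad \tilde\theta=\frac{\hat q(0)/2-\hat q(\tau)}{\tau}.
\]
Let $\tilde\xi=(\tilde a,\tilde b)$ be the corresponding point of $\Omega$, and let $c=(\tilde a+\tilde b)/2$.

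\emph{Second stage.} For the remaining days choose cells $C_0,C_1,\dots,C_r$ by one of two schemes.
\begin{enumerate}
\item[(E)] Keep the equidistant grid. Let $C_0$ be the smallest cell with grid end points that contains $(\tilde a-\varepsilon_n,\tilde a+\varepsilon_n]$. Let $C_1,\dots,C_r$ be the cells $(t_i,t_{i+1}]$ contained in $[c,\tilde b-\varepsilon_n]$.
\item[(A)] Let $C_0=(\tilde a-\varepsilon_n,\tilde a+\varepsilon_n]$ and $r=m-3$. Let $C_1,\dots,C_r$ be the consecutive cells with end points
\[
\tilde b-(\tilde b-c)\Big(\frac{\varepsilon_n}{\tilde b-c}\Big)^{j/r},\qquad j=0,\dots,r .
\]
This uses $m$ inspections a day.
\end{enumerate}
For $j\ge1$ let $1/w_j$ be the distance from the midpoint of $C_j$ to $\tilde b$, and let $J=\sum_{j=1}^rw_j|C_j|$. Let $A_j$ indicate that the queue grows over $C_j$ on a given day. With the cells and weights held fixed, define
\[
X=\Big(A_0,\ \frac1J\sum_{j=1}^rw_jA_j\Big)^\top,\qquad
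M(\xi)=\E_\xi X=\Big(p_\xi(C_0),\ \frac1J\sum_{j=1}^rw_jp_\xi(C_j)\Big)^\top .
\]
Let $\bar X$ be the average of $X$ over the second stage, and let $DM$ be the Jacobian of $M$. The \emph{end point estimator} is
\begin{equation}\label{eq:est}
\hat\theta_n=\tilde\theta+\nabla\theta(\tilde\xi)^\top DM(\tilde\xi)^{-1}\big(\bar X-M(\tilde\xi)\big).
\end{equation}
The first coordinate of $X$ locates $a$, and the second locates $b$.

\section{Asymptotic analysis}\label{sec:asy}

We state the three main results and then prove them in turn. The first concerns the setting of Theorems 1 and 2 of \citet{RW21}.

\begin{theorem}\label{thm:fixed}
(i) Under \eqref{eq:grid}, $I(\xi)$ is finite and non-singular, $\hat\theta_n^F\to\theta$ almost surely, and
\[
\sqrt n(\hat\theta_n^F-\theta)\xrightarrow{d}\mathcal N(0,V),\qquad V=\nabla\theta^\top I^{-1}\nabla\theta .
\]
This is the local asymptotic minimax variance, and $V<V(g)$ for every admissible $g$.

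(ii) For every grid and every admissible $g$, we have $V(g)\ge3\theta^2/(1+b)^3$.
\end{theorem}

For growing $m$ put
\[
L_n^E=\log\min\{m,\sqrt n\},\qquad L_n^A=2m\tanh\frac{\log n}{4m}.
\]
Both tend to infinity, and both are at most $\frac12\log n$.

\begin{theorem}\label{thm:clt}
Let $m\to\infty$, and let $\xi_n\to\xi\in\Omega$ with $b<T_s$. Take $L_n=L_n^E$ under scheme (E) and $L_n=L_n^A$ under scheme (A). If the data are generated under $\xi_n$, then
\[
\sqrt{nL_n}\,\big(\hat\theta_n-\theta(\xi_n)\big)\xrightarrow{d}\mathcal N\big(0,\sigma^2(\xi)\big).
\]
\end{theorem}

In a \emph{sequential scheme}, each inspection time may depend on all earlier observations, including those of the same day, and on independent randomization.

\begin{theorem}\label{thm:lower}
Let $m\to\infty$ and $\xi\in\Omega$ with $b<T_s$. Suppose that the data come from
\begin{itemize}
\item the equidistant grid, with $L_n=L_n^E$; or
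\item any sequential schemes with at most $m$ inspections a day, with $L_n=L_n^A$; or
\item continuous observation, with $L_n=\frac12\log n$.
\end{itemize}
Then every sequence of estimators $\theta_n^*$ satisfies
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \sup_{|\xi'-\xi|\le n^{-1/2}}\E_{\xi'}\min\big\{K,\ nL_n(\theta^*_n-\theta(\xi'))^2\big\}\ \ge\ \sigma^2(\xi).
\]
Equality holds for $\hat\theta_n$ under scheme (E), scheme (A), and scheme (E) with $m=n$, respectively.
\end{theorem}

\subsection{The fixed grid}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
\emph{Regularity.} Denote the true parameter by $\xi_0=(a_0,b_0)$, and fix $T_*>\max\{t_m,b_0\}$. We remove the dependence of the support on $\xi$ by a time change. For $\xi$ near $\xi_0$ let $\varphi_\xi$ be the increasing piecewise linear map of $[0,T_*]$ that fixes $0$, $T_*$ and all $t_i$, and sends $a_0,b_0$ to $a,b$. The process $Q\circ\varphi_\xi$ agrees with $Q$ on the grid. It is a queue with clock intensity $\varphi_\xi'$, and with arrival intensity $(\nu_\xi\circ\varphi_\xi)\varphi_\xi'$ on the fixed interval $(a_0,b_0)$.

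On the last linear piece before $b_0$, the ratio $(b-\varphi_\xi(t))/(b_0-t)$ is the slope of that piece. Together with Lemma~\ref{lem:exp}(i), this shows that the logarithms of the ratios of the two intensities to their values at $\xi_0$ are smooth in $\xi$, with derivatives bounded uniformly in $t$.

Let $R_\xi$ be the likelihood ratio, relative to $\xi_0$, of the batch, the arrivals and the ticks of the time-changed queue. Let $N_*$ be the total number of customers and ticks, a Poisson variable. Then $\log R_\xi$ and its derivatives up to order three are $O(1+N_*)$ near $\xi_0$. We have
\[
e^{\ell_\xi(y)-\ell_{\xi_0}(y)}=\E_{\xi_0}[R_\xi\mid\Xi^{(1)}=y],
\]
and by Jensen's inequality the reciprocal of this is at most $\E_{\xi_0}[1/R_\xi\mid\Xi^{(1)}=y]$. Hence this ratio, and the derivatives of $\ell_\xi$ up to order three, are bounded near $\xi_0$ by one function of $y$ with finite moments of all orders. It follows that $I$ is finite and continuous, that $\E\nabla^2\ell=-I$, and that
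\begin{equation}\label{eq:covscore}
\Cov\big(Q(t_i),\nabla\ell(\Xi^{(1)})\big)=\nabla q(t_i).
\end{equation}
If $v^\top Iv=0$, then $v^\top\nabla q(t_i)=0$ for all $i$. By \eqref{eq:line} and $|\mathcal S|\ge2$, this gives $v^\top\nabla x=v^\top\nabla\theta=0$, so $v=0$. Thus $I$ is non-singular.

\emph{Limit behaviour.} Let $\bar S_n=n^{-1}\sum_l\nabla\ell_{\xi_0}(\Xi^{(l)})$. Taylor's formula and the strong law give, almost surely,
\[
\hat\theta_n^F-\theta=\big(\nabla\theta^\top I^{-1}+o(1)\big)\bar S_n+o(|\tilde\xi-\xi_0|).
\]
Consistency and normality follow. The model is differentiable in quadratic mean with non-singular information. The H\'ajek--Le Cam theorem therefore says that $\mathcal N(0,V)$ gives the local asymptotic minimax bound for bowl-shaped losses, and an estimator with the above expansion is best regular \citep[Lemma 7.6, Theorem 8.11, Lemma 8.14]{VV98}.

\emph{Strict improvement.} Let $v=I^{-1}\nabla\theta$ and $F=\sum_ig_i(Q(t_i)-q(t_i))$. By \eqref{eq:covscore}, $\Cov(F,\nabla\ell)=\nabla\theta$. Hence $V(g)-V=\Var(F-v^\top\nabla\ell)$.

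Suppose that this is zero. Let $j$ be the last index with $g_j\ne0$, so that $j\ge2$ and $t_j\in(a,b)$. Let $\Phi_{kl}>0$ be the transition probabilities from $t_{j-1}$ to $t_j$. Condition the identity $F=v^\top\nabla\ell$ on the first $j$ observations and on the first $j-1$, and subtract. By the Markov property,
\begin{equation}\label{eq:affine}
\frac{v^\top\nabla\Phi_{k,k+d}}{\Phi_{k,k+d}}=g_j\big(k+d-\E[Q(t_j)\mid Q(t_{j-1})=k]\big)
\end{equation}
whenever $k\ge0$ and $k+d\ge0$.

Let $N_+$ and $N_-$ count the arrivals and ticks in $(t_{j-1},t_j]$, and put $f(d)=\PP(N_+-N_-=d)>0$. Starting from $k$, the increment of the queue is $N_+-N_-$ whenever $N_-\le k$. The derivative $\nabla\Phi_{k,k+d}$ is the expectation of the indicator that the increment is $d$, multiplied by the score of the time-changed arrivals and ticks in this cell. That score does not depend on $k$. So dominated convergence gives, as $k\to\infty$,
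\[
\Phi_{k,k+d}\to f(d),\qquad \nabla\Phi_{k,k+d}\to\nabla f(d)=\big(f(d-1)-f(d)\big)\nabla\E N_+ .
\]
In the limit \eqref{eq:affine} becomes
\[
(v^\top\nabla\E N_+)\Big(\frac{f(d-1)}{f(d)}-1\Big)=g_j(d-\E N_++\E N_-),\qquad d\in\mathbb Z .
\]
The left side is bounded above or bounded below. The right side is neither, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(ii)]
For $0\le s\le t\le b$ let
\[
H(s,t)=\PP(Q>0\text{ on }[s,t]),\qquad H_1(s,t)=\PP(Q>0\text{ on }[s,t],\ Q(t)=1).
\]
Then $\partial_tH=-H_1$ and $0\le H_1\le H$. Also $H(t,t)=G_1(t)\ge\theta$, by \eqref{eq:nu} and because $G_1$ decreases on $[0,a]$. Successive approximation gives a continuous solution $h\ge0$ of the Volterra equation
\[
G_1(t)h(t)=1+\int_0^tH_1(s,t)h(s)\,ds .
\]
Differentiation shows that $\int_0^tH(s,t)h(s)\,ds=t$. The equation then yields $h(t)\le(1+t)/\theta$.

Let $Z$ be the sum of $h(s)$ over the ticks $s\le b$. Then $\Var Z=\int_0^bh^2\le(1+b)^3/(3\theta^2)$. An extra tick at $s$ lowers $Q(t)$ by one if $s\le t$ and $Q>0$ on $[s,t]$, and otherwise leaves it unchanged. The Mecke equation \citep[Theorem 4.1]{LP17} therefore gives
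\[
\Cov(Q(t),Z)=-\int_0^tH(s,t)h(s)\,ds=-t .
\]
Thus $\Cov(\sum_ig_iQ(t_i),Z)=1$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Asymptotic distribution of the end point estimator}

Put $\phi(r,y)=2r\tanh(y/(2r))$, so that $L_n^A=\phi(m,\frac12\log n)$. The function $\phi$ increases in both arguments and is homogeneous of degree one. Hence $\phi(r_n,y_n)\sim L_n^A$ whenever $r_n\sim m$ and $y_n\sim\frac12\log n$. We also use, for $s<t<z$, the identity
\begin{equation}\label{eq:tanh}
\frac{t-s}{z-(s+t)/2}=2\tanh\Big(\frac12\log\frac{z-s}{z-t}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write $\xi_n=(a_n,b_n)$.

\emph{Step 1: the first stage.} Always $\tau<b_n$. The probability that a day has an arrival in the second half of $(a_n,b_n)$, and no tick in $[0,T_s]$, is bounded away from zero. Since $\Delta\to0$, it follows that $\tau>a_n$ with probability tending to one. Given such a $\tau$, the estimates $\tilde x$ and $\tilde\theta$ are unbiased by \eqref{eq:line}, with variances $O(1/k_n)$. By Proposition~\ref{prop:coord}, with probability tending to one,
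\begin{equation}\label{eq:pilot}
|\tilde\xi-\xi_n|\le\varepsilon_n(\log n)^{-1/4}.
\end{equation}
The second stage uses new days. It therefore suffices to treat an arbitrary deterministic sequence $\tilde\xi$ satisfying \eqref{eq:pilot}. For large $n$ and every parameter $(a',b')$ on the segment from $\tilde\xi$ to $\xi_n$, the point $a'$ is then interior to $C_0$, the cell $C_0$ ends before $b'$, and $C_1,\dots,C_r\subset(a',b')$.

\emph{Step 2: the cells.} Under (A), identity \eqref{eq:tanh} gives $J=\phi\big(m-3,\log((\tilde b-c)/\varepsilon_n)\big)\sim L_n^A$. Under (E), $J$ is a harmonic sum, and
\[
J=\log\frac1{\varepsilon_n+\Delta}+O(1)\sim L_n^E .
\]
Also $|C_0|=2\varepsilon_n$ under (A), and $|C_0|\le2\varepsilon_n+2\Delta$ under (E). In both cases
\begin{equation}\label{eq:cells}
J\sim L_n\to\infty,\qquad J|C_0|\to0 .
\end{equation}

\emph{Step 3: the Jacobian.} The numbers $w_j|C_j|/J$ sum to one. By Lemma~\ref{lem:exp}, the second derivatives of $M$ are therefore bounded on the segment of Step 1, uniformly in $n$. At $\tilde\xi$ we have $u(C_j)=1/w_j$. So the gradient of the second coordinate of $M$ at $\tilde\xi$ is $(0,\kappa(\tilde\xi))^\top+O(\sum_j|C_j|/J)$. With Lemma~\ref{lem:exp}(iii) this gives
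\[
DM(\tilde\xi)\to\begin{pmatrix}-\nu(a)&0\\0&\kappa\end{pmatrix}.
\]
Expanding $M$ and $\theta$ around $\tilde\xi$ in \eqref{eq:est}, we obtain
\begin{equation}\label{eq:lin}
\hat\theta_n-\theta(\xi_n)=\nabla\theta(\tilde\xi)^\top DM(\tilde\xi)^{-1}\big(\bar X-M(\xi_n)\big)+O(\varepsilon_n^2).
\end{equation}
The remainder is negligible, because $\varepsilon_n^2\sqrt{nJ}\to0$.

\emph{Step 4: the fluctuations.} The second stage has $n-2k_n\sim n$ days. The first coordinate of $\sqrt{nJ}(\bar X-M(\xi_n))$ has variance $O(J|C_0|)$, which tends to zero by \eqref{eq:cells}.

For the second coordinate put $W=\sum_{j\ge1}w_jA_j$. Let $u_j$, $\Lambda_j$ and $p_j$ denote $u(C_j)$, $\Lambda(C_j)$ and $p(C_j)$ under $\xi_n$. By \eqref{eq:pilot}, $w_ju_j\to1$ uniformly in $j$. Lemma~\ref{lem:exp}(ii) gives
\[
\sum_jw_j\Lambda_j=O(1),\qquad \sum_jw_j^2\Lambda_j=O(J),\qquad \sum_jw_j^2p_j=\kappa J(1+o(1))+O(1).
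\]
We have $A_j\le N_j$, where the numbers $N_j$ of arrivals in the cells are independent Poisson variables with means $\Lambda_j$. Thus $\E W=O(1)$ and $\sum_{i\ne j}w_iw_j\E A_iA_j=O(1)$. Consequently $\Var W\sim\kappa J$. Since $w_j\le1/\varepsilon_n$, we also have
\[
\E W^3\le\sum_jw_j^3\Lambda_j+3\sum_jw_j^2\Lambda_j\sum_jw_j\Lambda_j+\Big(\sum_jw_j\Lambda_j\Big)^3=O(J/\varepsilon_n).
\]
The Lyapunov ratio is $O\big(1/(\varepsilon_n\sqrt{nJ})\big)$, which tends to zero. So the second coordinate of $\sqrt{nJ}(\bar X-M(\xi_n))$ converges in distribution to $\mathcal N(0,\kappa)$. By \eqref{eq:lin}, the limit of $\sqrt{nJ}(\hat\theta_n-\theta(\xi_n))$ is normal with mean zero and variance $(\partial_b\theta/\kappa)^2\kappa=\sigma^2$.
\end{proof}

\subsection{The lower bound}

We use the van Trees inequality in the following form \citep{GL95}. Let the density of the data be absolutely continuous in a real parameter $b$, with a centred score of variance $\mathcal I(b)$. Let $\varrho$ be a smooth prior density on an interval, vanishing at its ends. Then every estimator $\psi^*$ of a smooth function $\psi(b)$ satisfies
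\begin{equation}\label{eq:vt}
\int\E_b(\psi^*-\psi(b))^2\varrho(b)\,db\ \ge\ \frac{(\int\psi'\varrho)^2}{\int\mathcal I\varrho+\int\varrho'^2/\varrho}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\xi=(a,b_0)$ and fix $h>0$. Put
\[
\delta_n=(nL_n)^{-1/2},\qquad \zeta_n=n^{-1/2}L_n^{-1/4}.
\]
We keep $a$ fixed and let $b$ range over $B_n=[b_0-h\delta_n,b_0+h\delta_n]$. For large $n$ we have $h\delta_n\le\zeta_n/2\le n^{-1/2}$.

\emph{Step 1: truncation.} Delete all arrivals after time $b_0-\zeta_n$. By Lemma~\ref{lem:exp}(i), the expected number deleted during $n$ days is $O(n\zeta_n^2)=o(1)$, uniformly on $B_n$. So, for any scheme, the law of the data changes by $o(1)$ in total variation.

\emph{Step 2: a larger experiment.} In the truncated model reveal the randomization, and on each day reveal $Q(0)$ and the service clock. The inspection times and the ticks cut $(a,b_0-\zeta_n]$ into pieces. Reveal the numbers of arrivals in these pieces in chronological order. The queue lengths at the inspections are functions of these data. Each piece $C$ is determined by what was revealed before it, and its count is conditionally Poisson with mean $\Lambda(C)$. The likelihood is thus smooth in $b$, and the score is a sum of martingale differences. Its variance is
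\[
\mathcal I_n(b)=\sum_{\text{days}}\bigg(\frac{(\partial_bx)^2}{x}+\E_b\sum_C\frac{(\partial_b\Lambda(C))^2}{\Lambda(C)}\bigg).
\]
By Lemma~\ref{lem:exp}(ii), the term of $C$ is $\kappa(a,b)|C|/u(C)+O(|C|)$. Since $|C|/u(C)\le2$, splitting a piece at a tick raises $\sum_C|C|/u(C)$ by at most $4$. The expected number of ticks in $[0,T_s]$ is $T_s$. Hence
\[
\mathcal I_n(b)\le n\big(\kappa(a,b)\,\Sigma_n+O(1)\big),
\]
where $\Sigma_n$ is any deterministic bound on $\sum_C|C|/u(C)$ for the pieces cut by the inspections alone.

\emph{Step 3: the bound $\Sigma_n$.} For $C=(s,t]$ let $y_C=\log((b-s)/(b-t))$. By \eqref{eq:tanh}, $|C|/u(C)=2\tanh(y_C/2)\le\min\{2,y_C\}$. Moreover,
\[
\sum_Cy_C\le y_n\equiv\log(2T_s/\zeta_n)\sim\tfrac12\log n .
\]
A sequential scheme cuts at most $m+1$ pieces. By the concavity of $\tanh$ on $[0,\infty)$ we may take $\Sigma_n=\phi(m+1,y_n)\sim L_n^A$.

On the equidistant grid the last two pieces contribute at most $4$. All other pieces end at distance at least $\Delta$ from $b$, so their $y_C$ sum to at most $\log(T_s/\Delta)$. We may take $\Sigma_n=\min\{y_n,4+\log m\}\sim L_n^E$.

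Under continuous observation reveal all arrival times. The sum over pieces is replaced by $\int_a^{b_0-\zeta_n}(\partial_b\nu)^2/\nu$, which is at most $\kappa(a,b)y_n+O(1)$ by Lemma~\ref{lem:exp}(i).

In all three cases $\mathcal I_n(b)\le(\kappa(\xi)+o(1))nL_n$ uniformly on $B_n$.

\emph{Step 4: conclusion.} Let $\theta^{**}_n$ be the projection of $\theta_n^*$ onto the interval $\theta(a,B_n)$. For $b\in B_n$, the loss $nL_n(\theta_n^{**}-\theta(a,b))^2$ is at most that of $\theta_n^*$. It is also bounded by a constant $K_h$ that does not depend on $n$. By Step 1, its expectations in the original and truncated models differ by $o(1)$.

Apply \eqref{eq:vt} in the larger experiment, with
\[
\varrho(b)=\frac1{h\delta_n}\cos^2\frac{\pi(b-b_0)}{2h\delta_n},\qquad \int\frac{\varrho'^2}{\varrho}=\frac{\pi^2nL_n}{h^2}.
\]
For $K\ge K_h$ it shows that the lower limit in the theorem is at least $(\partial_b\theta)^2/(\kappa+\pi^2/h^2)$. Let $K\to\infty$ and then $h\to\infty$.

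For the equality, apply Theorem~\ref{thm:clt} along a sequence $\xi_n$ that nearly attains the supremum. The risk of $\hat\theta_n$ converges to $\E\min\{K,\sigma^2Z^2\}$ with $Z$ standard normal. This tends to $\sigma^2$ as $K\to\infty$.
\end{proof}

\subsection{The variance computation}

No covariances of queue lengths are needed to evaluate $\sigma^2$. Appendix~\ref{app:coord} shows that
\begin{equation}\label{eq:sigmaformula}
\sigma^2=P_1(b)\bigg(\frac{\theta-G_2(a)}{Y_1(b)-\theta+G_2(a)}\bigg)^2,
\end{equation}
where $Y$ solves the linear system \eqref{eq:Y} and the denominator is positive. This system can be integrated together with \eqref{eq:forward}. As $\sigma^2$ is continuous, $\sigma^2(\tilde\xi)$ estimates it consistently. Hence, when $\sigma^2>0$, Theorem~\ref{thm:clt} gives asymptotic confidence intervals of width $O_P((nL_n)^{-1/2})$.

\section{Extensions}\label{sec:ext}

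In this section and in the appendices a dot denotes $\partial/\partial x$ with $a$ held fixed. Appendix~\ref{app:coord} proves that $\dot\nu>0$ on $[a,b]$.

\emph{Known population size.} If $\lambda$ is known, a much faster rate is available. Since $\lambda=x+\int_a^b\nu$ and $\nu(b)=0$, we have $\dot\lambda=1+\int_a^b\dot\nu>0$. The argument that ends Appendix~\ref{app:coord} then shows that $\theta$ is a smooth function of $(a,\lambda)$. Let $\hat a>a$ be the right end of the earliest cell of the equidistant grid over which growth is ever seen. For small $y$, the probability that a day has an arrival in $(a,a+y)$ and no tick in $[0,T_s]$ is at least a constant times $y$. Hence $\hat a-a=O_P(1/n+1/m)$, and the plug-in estimator of $\theta$ has an error of the same order. For $m\ge n$ this is $O_P(1/n)$.

\emph{A closing time.} Suppose that $\lambda$ is unknown and that arrivals must stop at a known time $T\in(a,b)$. The equilibrium is then given by \eqref{eq:nu} on $[a,T]$, and $\nu(T)>0$. The submodel with $a$ fixed is a regular Poisson model. Even if all arrivals and ticks are seen, its daily Fisher information for $x$ is the finite number $1/x+\int_a^T\dot\nu^2/\nu$. So wherever $\dot\theta\ne0$, the H\'ajek--Le Cam bound shows that no inspection scheme improves on the rate $\sqrt n$ in the local minimax sense. The faster rates of Theorem~\ref{thm:clt} thus depend on the customers being free to choose when arrivals end.

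\appendix

\section{The end points as coordinates}\label{app:coord}

This appendix proves Proposition~\ref{prop:coord} and formula \eqref{eq:sigmaformula}. The main task is to show that $b$ increases strictly with $x$ when $a$ is held fixed.

\subsection{Parametrization by $(x,a)$}

Let $N$ and $S$ be independent Poisson variables with means $x$ and $a$. Put $s_k=\PP(N-S=k)$ and $\gamma_k=\PP(N-S\ge k)$. Since $Q(a)$ is distributed as $(N-S)^+$, we have $P_k(a)=s_k$ and $G_k(a)=\gamma_k$ for $k\ge1$. By \eqref{eq:line},
\[
\theta=\theta(x,a)\equiv\frac{x/2-\E(N-S)^+}{a}.
\]
Every equilibrium therefore gives a point of the open set
\[
\mathcal D=\{(x,a)\in(0,\infty)^2:\ 0<\theta(x,a)<\gamma_1\}.
\]

Conversely, take $(x,a)\in\mathcal D$. Solve \eqref{eq:forward} from time $a$ with $\nu=G_1-\theta$, up to the first zero $b$ of $\nu$. On $[a,b]$ we have $q'=\nu-G_1=-\theta$, so \eqref{eq:line} holds and $b<\infty$. In units of $\alpha+\beta$, arriving at time zero costs $x/2$ and arriving at $t>0$ costs $q(t)+\theta t$. Outside $[a,b]$ the latter has derivative $\theta-G_1(t)$, and $G_1$ decreases there. So the cost decreases strictly on $(0,a)$, equals $x/2$ on $[a,b]$, and increases afterwards. This is the equilibrium for $\theta$ and $\lambda=x+\int_a^b\nu$. By uniqueness, $\mathcal D$ parametrizes the model.

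Let $\mathbf B$ and $\mathbf D$ be the generators of the unit-rate pure birth and pure death chains. They are bounded operators on row vectors in $\ell^1$, and with $e_0=(1,0,0,\dots)$,
\begin{equation}\label{eq:banach}
P'=P\big((1-P_0-\theta)\mathbf B+\mathbf D\big),\qquad P(a)=e_0e^{x\mathbf B}e^{a\mathbf D}.
\end{equation}
This is a polynomial differential equation in a Banach space. Its solution extends slightly beyond both ends of $[a,b]$, where $\nu$ is allowed to be negative, and is smooth in $(x,a,t)$. Since $\nu'(b)=-\kappa\ne0$, the implicit function theorem shows that $b$ is smooth on $\mathcal D$, with
\begin{equation}\label{eq:bdot}
\dot b=\dot\nu(b)/\kappa .
\end{equation}
For fixed $x$, the derivative of $\theta$ in $a$ is $\nu(a)/a>0$. Also $(x,\theta)$ determines $a$, as the first time at which the cost reaches $x/2$. So $(x,\theta)$ is a smooth system of coordinates on $\mathcal D$.

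The Poisson identity $\E[Nf(N)]=x\E f(N+1)$, and its analogue for $S$, give
\begin{equation}\label{eq:skellam}
ks_k=xs_{k-1}-as_{k+1},\qquad k\in\mathbb Z .
\end{equation}
Summing over $k\ge1$ yields $\E(N-S)^+=x\gamma_0-a\gamma_2$. The derivative of $\E(N-S)^+$ in $x$ is $\gamma_0$. Using also $xs_{-1}=as_1$, we obtain
\begin{equation}\label{eq:ids}
\dot\theta=\frac{1/2-\gamma_0}{a},\qquad x\dot\theta=\theta-\gamma_2,\qquad
\nu(a)=s_1-x\dot\theta=\frac xa\Big(\gamma_{-1}-\frac12\Big).
\end{equation}
Each $\gamma_k$ increases strictly in $x$. So $\theta(\cdot,a)$ is strictly concave, and it vanishes at $x=0$. Hence the conditions $\theta>0$ and $\nu(a)>0$ each define an interval of values of $x$. \emph{The sections of $\mathcal D$ with $a$ fixed are therefore intervals}, and $\dot\theta$ has at most one zero on each of them.

\subsection{Strict monotonicity}

For bounded sequences $Z=(Z_k)_{k\ge1}$, with $Z_0=0$, define
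\[
(\cL Z)_k=Z_1P_{k-1}+\nu Z_{k-1}+Z_{k+1}-(1+\nu)Z_k .
\]
Let $\cL_0$ be the same operator with $\nu$ replaced by the constant $\nu(a)$. We use the following comparison principle, for either operator. If $Z(t)$ is uniformly bounded on $[a,b]$, has $C^1$ coordinates, and satisfies $Z'\ge\cL Z$ and $Z(a)\ge0$, then
\begin{equation}\label{eq:comp}
Z(t)\ge e^{-2(t-a)}Z(a)\ge0 .
\end{equation}
Indeed, $\cL+2$ has non-negative entries and row sums at most $3$, and $(e^{2t}Z)'\ge(\cL+2)e^{2t}Z$. Gronwall's inequality for $\sup_k\max\{-e^{2t}Z_k,0\}$ gives $Z\ge0$. It follows that $e^{2t}Z$ is non-decreasing.

Put $Y_k=x\dot G_k$. Differentiating \eqref{eq:forward}, and using \eqref{eq:skellam} for the initial value, we get
\begin{equation}\label{eq:Y}
Y_k'=(\cL Y)_k-(\theta-\gamma_2)P_{k-1},\qquad Y_k(a)=xs_{k-1}=ks_k+as_{k+1}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
x\dot\nu(t)=Y_1(t)-(\theta-\gamma_2)>0,\qquad a\le t\le b .
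\end{equation}
If $\dot\theta\le0$, then $\theta-\gamma_2\le0$. So \eqref{eq:comp} gives $Y_1>0$, and the claim follows.

Suppose now that $\dot\theta>0$. By \eqref{eq:ids}, $\gamma_0<1/2$ and $\nu(a)<s_1$. We first prove that
\begin{equation}\label{eq:G2}
G_2(t)\le\gamma_2,\qquad a\le t\le b .
\end{equation}
We have $\gamma_k=\sum_{j\ge0}\PP(S\le j)\PP(N=j+k)$ for $k\ge0$, and
\[
\PP(N=j+1)^2=\frac{j+2}{j+1}\,\PP(N=j)\PP(N=j+2)\le2\,\PP(N=j)\PP(N=j+2).
\]
The Cauchy--Schwarz inequality gives $\gamma_1^2\le2\gamma_0\gamma_2\le\gamma_2$. Thus $\rho\equiv\gamma_2/\gamma_1\ge\gamma_1>\nu(a)$.

Let $U_0=1$ and $U_k=\gamma_1\rho^{k-1}$ for $k\ge1$. Convolution preserves log-concavity of sequences \citep{KG71}, so $(s_k)$ and its tail sequence $(\gamma_k)$ are log-concave. Hence $\gamma_k\le U_k$. Put $W_k=U_k-G_k$, so that $W(a)\ge0$ and $\nu=\nu(a)-W_1$. From \eqref{eq:forward},
\[
W_k'-(\cL_0W)_k=(U_k-U_{k+1})-\nu(a)(U_{k-1}-U_k).
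\]
For $k=1$ the right side is $s_1-\nu(a)(1-\gamma_1)\ge0$. For $k\ge2$ it is $(\rho-\nu(a))(U_{k-1}-U_k)\ge0$. By \eqref{eq:comp}, $W\ge0$, and $W_2\ge0$ is \eqref{eq:G2}.

Next let $H_k=kP_k$, which is bounded by $q$. For $k\ge1$ we have $P_k'=\nu P_{k-1}+P_{k+1}-(1+\nu)P_k$, and therefore
\[
(\cL H)_k-H_k'=(P_1-\nu)P_{k-1}+P_{k+1}=(\theta-G_2)P_{k-1}+P_{k+1}.
\]
By \eqref{eq:Y} and \eqref{eq:G2}, the difference $Z=Y-H$ satisfies
\[
Z_k'-(\cL Z)_k=(\gamma_2-G_2)P_{k-1}+P_{k+1}\ge0,\qquad Z_k(a)=as_{k+1}>0 .
\]
So $Y_1>P_1$ by \eqref{eq:comp}. Consequently
\[
x\dot\nu>P_1-\theta+\gamma_2=\nu+\gamma_2-G_2\ge0,
\]
which proves \eqref{eq:claim}.

\subsection{Conclusion}

By \eqref{eq:bdot} and \eqref{eq:claim}, $\dot b>0$ throughout $\mathcal D$. The map $(x,a)\mapsto(a,b)$ is therefore a local diffeomorphism. It is one-to-one, because the sections of $\mathcal D$ are intervals. So it is a diffeomorphism onto an open set $\Omega$. Finally,
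\[
\partial_b\theta=\frac{\dot\theta}{\dot b}=\frac{\kappa(\theta-\gamma_2)}{Y_1(b)-\theta+\gamma_2}.
\]
Since $\gamma_2=G_2(a)$, this completes the proof of Proposition~\ref{prop:coord} and gives \eqref{eq:sigmaformula}. \qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

We work with the smooth extension of the solution of \eqref{eq:banach}. Let $\Phi(s,t)$ be the transition operators, which solve $\partial_t\Phi=\Phi(\nu\mathbf B+\mathbf D)$ with $\Phi(s,s)$ the identity. They are smooth in $(\xi,s,t)$ in operator norm.

(i) We have $\nu_\xi(b)=0$ for all $\xi$, so $\nu_\xi(t)=(b-t)r_\xi(t)$ with $r$ smooth. The factor $r$ is positive on $[a,b)$ because $\nu$ is, and $r_\xi(b)=-\nu'(b)=\kappa$. In particular,
\begin{equation}\label{eq:gradnu}
\nabla\nu_\xi(t)=(0,\kappa)^\top+O(b-t).
\end{equation}

(ii) On $C$ we have $b-t\le2u$, and also $|C|\le2u$. The statements about $\Lambda=\Lambda_\xi(C)$ follow by integrating (i) and \eqref{eq:gradnu}. Growth requires an arrival, and it occurs if there is one arrival and no tick. Hence $\Lambda e^{-\Lambda-|C|}\le p_\xi(C)\le\Lambda$, which gives the expansion of $p_\xi(C)$.

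For its derivatives write $p_\xi((s,t])=\sum_{k<l}P_k(s)\Phi_{kl}(s,t)$. This is a bounded bilinear function of $P(s)$ and $\Phi(s,t)$, so it is smooth in $(\xi,s,t)$. At $t=s$ it vanishes and has $t$-derivative $\nu_\xi(s)$. It therefore equals $(t-s)\psi(\xi,s,t)$, where $\psi$ is smooth and $\psi(\xi,s,s)=\nu_\xi(s)$. By \eqref{eq:gradnu}, $\nabla\psi=(0,\kappa)^\top+O(u)$, and the second derivatives of $\psi$ are bounded.

(iii) In this case
\[
p_\xi((s,t])=\sum_{k<l}\big[e_0e^{x\mathbf B}e^{s\mathbf D}\big]_k\big[e^{(a-s)\mathbf D}\Phi(a,t)\big]_{kl}.
\]
The right side is again smooth in $(\xi,s,t)$. It vanishes at $t=a$, because a pure death chain cannot grow. So it equals $(t-a)\chi(\xi,s,t)$, where $\chi$ is smooth and $\chi(\xi,a,a)=\nu(a)$. Differentiating this product gives the claims. \qed

\begin{thebibliography}{99}
\bibitem[Bodas et al.(2023)]{BMR23} Bodas, S.A., Mandjes, M., Ravner, L. (2023). Statistical inference for a service system with non-stationary arrivals and unobserved balking. arXiv:2311.16884.
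\bibitem[Dachian(2006)]{D06} Dachian, S. (2006). Estimation of the location of a 0-type or $\infty$-type singularity by Poisson observations. arXiv:math/0611043.
\bibitem[Gill and Levit(1995)]{GL95} Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Glazer and Hassin(1983)]{GH83} Glazer, A., Hassin, R. (1983). ?/M/1: On the equilibrium distribution of customer arrivals. \emph{European J. Oper. Res.} 13, 146--150.
\bibitem[Haviv(2013)]{H13} Haviv, M. (2013). When to arrive at a queue with tardiness costs? \emph{Performance Evaluation} 70, 387--399.
\bibitem[Haviv and Ravner(2021)]{HR21} Haviv, M., Ravner, L. (2021). A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99, 163--198.
\bibitem[Hirano and Porter(2003)]{HP03} Hirano, K., Porter, J.R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. \emph{Econometrica} 71, 1307--1338.
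\bibitem[Ibragimov and Khasminskii(1981)]{IK81} Ibragimov, I.A., Khasminskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem[Inoue et al.(2023)]{IRM23} Inoue, Y., Ravner, L., Mandjes, M. (2023). Estimating customer impatience in a service system with unobserved balking. \emph{Stochastic Systems} 13. arXiv:2005.03576.
\bibitem[Juneja and Shimkin(2013)]{JS13} Juneja, S., Shimkin, N. (2013). The concert queueing game: strategic arrivals with waiting and tardiness costs. \emph{Queueing Systems} 74, 369--402.
\bibitem[Keilson and Gerber(1971)]{KG71} Keilson, J., Gerber, H. (1971). Some results for discrete unimodality. \emph{J. Amer. Statist. Assoc.} 66, 386--389.
\bibitem[Lan et al.(2009)]{LBM09} Lan, Y., Banerjee, M., Michailidis, G. (2009). Change-point estimation under adaptive sampling. \emph{Ann. Statist.} 37, 1752--1791.
\bibitem[Last and Penrose(2017)]{LP17} Last, G., Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
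\bibitem[Podorojnyi and Ravner(2024)]{PR24} Podorojnyi, D., Ravner, L. (2024). Estimation of service value parameters for a queue with unobserved balking. arXiv:2409.04090.
\bibitem[Ravner and Wang(2021)]{RW21} Ravner, L., Wang, J. (2021). Estimating customer delay and tardiness sensitivity from periodic queue length observations. arXiv:2105.06192.
\bibitem[van der Vaart(1998)]{VV98} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Weiss and Wolfowitz(1973)]{WW73} Weiss, L., Wolfowitz, J. (1973). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Statist.} 1, 944--947.
\bibitem[Woodroofe(1972)]{W72} Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. \emph{Ann. Math. Statist.} 43, 113--122.
\end{thebibliography}

\end{document}
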